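\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\square$\medskip}
\newcommand{\F}{\mathbb{F}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}
\title{Regularity of optimal states in enstrophy control of the three-dimensional Navier-Stokes and Navier-Stokes-$\alpha$ systems with an $L^p$ control cost, $1\le p\le 6/5$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an optimal control problem for the three-dimensional Navier-Stokes and Navier-Stokes-$\alpha$ systems in a smooth bounded domain. The control is unconstrained and acts on the whole domain. The cost is a quadratic $H^1$ tracking term plus $\iint|f|^p$, so it is finite on Leray-Hopf solutions that blow up. We prove that optimality itself forces regularity. For $1\le p\le 6/5$ (with measures as controls if $p=1$) and smooth data of any size, every minimizer among all weak solutions lies in $L^r(0,T;H^1)$ for all finite $r$, hence in the Serrin class, with a bound independent of $\alpha\in[0,1]$. For $p=6/5$ the Navier-Stokes minimizers are smooth for $0<t<T$. For $1<p\le 6/5$ the optimal states, controls and adjoint states converge strongly along subsequences as $\alpha\to0$. If a final observation is added to the cost, the regularity results hold before the final time. In that setting we use the recent theorem on forced blow-up to give non-smooth data for which regularity holds when $p\le6/5$ and fails when $p=2$.

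\noindent\textbf{Keywords:} Optimal control, Navier-Stokes equations, Navier-Stokes-$\alpha$ model, regularity of minimizers, optimality conditions.

\noindent\textbf{AMS Subject Classifications (2020):} 49N60, 49K20, 76D55, 76D05, 35Q30.
\end{abstract}

\section{Introduction}
The Navier-Stokes-$\alpha$ model (NS-$\alpha$) of Chen, Foias, Holm, Olson, Titi and Wynne \cite{chen} is obtained from the rotational form of the Navier-Stokes equations by filtering one factor of the nonlinear term. Let $\Omega\subset\mathbb{R}^3$ be a bounded domain with $C^\infty$ boundary $\Gamma$, and let $Q=\Omega\times(0,T)$. With viscosity $\nu>0$, a given force $g$ and a control $f$, the model reads
\begin{equation}\label{sys}
\left\{
\begin{array}{rcl}
v_t-\nu\Delta v-u\times(\nabla\times v)+\nabla\pi&=&g+f\ \mbox{ in }Q,\\
u-\alpha^2\Delta u+\nabla\pi_1&=&v\ \mbox{ in }Q,\\
{\rm div}\,u={\rm div}\,v&=&0\ \mbox{ in }Q,\\
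u=v&=&0\ \mbox{ on }\Gamma\times(0,T),\\
v(0)&=&v_0\ \mbox{ in }\Omega.
\end{array}\right.
\end{equation}
For $\alpha=0$ this is the Navier-Stokes system. Well-posedness for $\alpha>0$ and the limit $\alpha\to0$ were studied in \cite{FHT} in the periodic case.

The optimal control of the Navier-Stokes equations goes back to Fursikov \cite{fur} and to Abergel and Temam \cite{AT}, who took the enstrophy as a measure of turbulence. In three dimensions the usual analysis needs a strong optimal state, and the natural quadratic functionals do not provide one. The standard remedy is to put a Serrin norm in the cost. Thus Casas and Chrysafinos \cite{CC} (see also \cite{casas}) use the tracking term
\begin{equation}\label{L8}
\int_0^T\|v-v_d\|_{L^4}^8\,dt,
\end{equation}
for which every state of finite cost is strong. Mallea-Zepeda, Ortega-Torres and Villamizar-Roa \cite{MOV} derived an optimality system for NS-$\alpha$ and proposed to reach the Navier-Stokes control problem by letting $\alpha\to0$. For that limit they too replace their quadratic functional by (\ref{L8}). Sparse controls have been treated for the two-dimensional equations \cite{CK} and for fixed $\alpha>0$ \cite{giang}, where the state equation is well posed. The obstacle in three dimensions is now known to be real, since smooth forces can produce blow-up \cite{OAI,LR}.

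In this paper we ask whether the Serrin norm is needed. Can a cost that is finite on singular flows have only regular minimizers? We consider
\begin{equation}\label{Jintro}
\frac12\int_0^T\!\big(\kappa\|\nabla(v-v_d)\|^2+\gamma_v\|v-v_d\|^2\big)dt
+\frac{\gamma_T}{2}\|v(T)-v_T\|^2+\frac{\gamma_f}{s}\int_0^T\!\|f\|_{L^q}^s\,dt,
\end{equation}
where $\|\cdot\|$ is the $L^2$ norm, $\kappa,\gamma_f>0$ and $\gamma_v,\gamma_T\ge0$. Up to a constant, this includes the classical $L^2$ tracking term plus any positive multiple of the dissipated energy. The state terms are finite for every Leray-Hopf solution. We minimize over all weak solutions, and we assume
\begin{equation}\label{exp}
\frac1s+\frac1q\ge\frac53,\qquad\mbox{with } s,q>1\ \mbox{ or }\ s=q=1.
\end{equation}
For $s=q=p$ this means $1\le p\le6/5$. When $p=1$ the controls are measures.

Our main result is Theorem \ref{main}. If $v_0\in D(A)$, where $A$ is the Stokes operator, and the data have one time derivative, then \emph{every optimal state belongs to $L^r(0,T;H^1)$ for all $r<\infty$}. When $\gamma_T>0$, this holds on $(0,T_1)$ for each $T_1<T$. No smallness is required of the data, the time or the weights. The bound is independent of $\alpha\in[0,1]$. If (\ref{exp}) is strict, it is also independent of $\nu\in(0,1]$. We then obtain the following results.
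\begin{itemize}
\item For $s>1$ the optimality system holds with no assumption on the optimal state (Theorem \ref{os}).
\item Let $\alpha=0$. For $p=6/5$ and smooth data, optimal states and controls are $C^\infty$ in $\overline\Omega\times(0,T)$. For $q\ge4/3$, $g\in L^2(Q)$ and $\gamma_T=0$, they are strong solutions on $[0,T]$ with controls in $L^2(Q)$ (Theorem \ref{smooth}).
\item For $\gamma_T=0$ the program of \cite{MOV} can be carried out without (\ref{L8}). The optimal values converge at the rate $\alpha^{3/q-2}$. For $s>1$, the states, controls and adjoint states converge strongly along subsequences (Theorem \ref{conv}).
\item Some restriction on the exponent is necessary. There are data, with $\gamma_T>0$, to which Theorem \ref{main} applies for all $p\le 6/5$, and for which the problem with $p=2$ has an optimal state that is singular before time $T$ (Theorem \ref{counter}).
\end{itemize}
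The proofs use that $\kappa>0$ and that the control is unconstrained and acts on all of $\Omega$. We do not settle the range $6/5<p<2$.

The idea is to compare an optimal flow with the average of itself and its delay by a time $h$. The delay costs $O(h)$. Averaging gains the square of the difference of the two flows, but it creates a quadratic error in the equation. Under (\ref{exp}), the control can cancel this error for less than the gain, up to $O(h)$. This gives half a time derivative in $H^1$, which is more than the Serrin condition requires.

The use of minimality and one-sided translations to gain half a derivative is due to Savar\'e \cite{sav}, for convex elliptic problems. Time variations are also classical in the regularity theory of one-dimensional variational problems \cite{CV}. Fursikov \cite{fur} and Sohr and von Wahl \cite{SW} showed that forces with strong solutions are dense in sufficiently weak norms. Their results do not give information on minimizers. To our knowledge, regularity of all minimizers for large data and arbitrary weights was not known for a cost that is finite on singular flows.

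Section 2 contains the notation and some auxiliary estimates. Section 3 states the control problem and proves existence. Section 4 proves the regularity theorem. Section 5 gives the optimality conditions and higher regularity, and Section 6 treats the limit $\alpha\to0$. Section 7 contains the example for $p=2$.

\section{Preliminaries}
Let $H$ and $V$ be the closures in $L^2(\Omega)$ and $H^1(\Omega)$ of the solenoidal test fields. Let $P$ be the Leray projector, $A=-P\Delta$, and $\{\xi_j\}$ an orthonormal basis of eigenfunctions of $A$. For $k\in\mathbb{R}$ we write $V^k=D(A^{k/2})$, with norm $\|w\|_k=\|A^{k/2}w\|$ and $V^{-k}=(V^k)'$. We abbreviate $L^r(0,T;X)$ to $L^r(X)$, and $r'$ is the exponent conjugate to $r$.

We have $V^{3/2-3/r}\subset L^r$ for $2\le r<\infty$, and $V^2\subset C_0(\Omega)$. By duality, a field in $L^q$ with $1<q\le2$ defines an element of $V^{3/2-3/q}$, and a finite measure defines an element of $V^{-2}$. Equations are understood in these spaces, so we usually omit $P$. For $\alpha\in[0,1]$ put
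\[
R_\alpha=(I+\alpha^2A)^{-1},\qquad B_\alpha(v,w)=(\nabla\times w)\times R_\alpha v .
\]
The operator $R_\alpha$ is a contraction on each $V^k$. The H\"older and Sobolev inequalities therefore give, uniformly in $\alpha$,
\begin{equation}\label{B1}
\|B_\alpha(v,w)\|_{L^r}\le C\|v\|_{3/r'}\|w\|_1,\qquad 1\le r\le 3/2.
\end{equation}

The control space is $\F=L^s(L^q)$ if $1<s,q\le2$. If $s=q=1$, it is the space of finite $\mathbb{R}^3$-valued measures on $\Omega\times[0,T]$, with the total variation norm.

\begin{definition}\label{weak}
Let $v_0\in H$ and $f,g\in\F$. A weak solution of (\ref{sys}) is a field $v\in L^2(V)$ such that, in $V^{-2}$ and for every $t\in[0,T]$,
\[
v(t)=v_0-\int_0^t\big(\nu Av+B_\alpha(v,v)\big)\,d\tau+\int_{[0,t]}(g+f).
\]
We then write $v_t+\nu Av+B_\alpha(v,v)=g+f$.
\end{definition}
Linear equations are understood in the same way. No energy inequality is imposed, so for $\alpha=0$ this class contains the Leray-Hopf solutions.

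Assume (\ref{exp}). If $s>1$, then $s,q<3/2$, and we put
\[
\sigma=\frac2{s'},\qquad k=\frac3q-\frac32,\qquad m=\frac{k-\sigma}{1+\sigma}.
\]
A direct computation gives
\begin{equation}\label{m}
k-2m=\sigma-(1-\sigma)m,\qquad 1-\frac3{q'}-\sigma(1+m)=m-\frac12=\frac{3/s+3/q-5}{1+\sigma}\ge0 .
\end{equation}
If $s=1$ we put $m=2$. In both cases $1/2\le m\le2$, and we define
\[
\tn{w}=\|w\|_{L^2(V)}+\sup_{0\le t\le T}\|w(t)\|_{-m}.
\]
We also recall that the solution of $z_t+\nu Az=\nu Ay$, $z(0)=0$, satisfies
\begin{equation}\label{stokes}
\|z\|_{L^2(V)}\le\|y\|_{L^2(V)},\qquad \|z\|_{C([0,T];H)}\le\sqrt\nu\,\|y\|_{L^2(V)} .
\end{equation}

\begin{lemma}\label{trace}
Assume (\ref{exp}). The following estimates hold with constants that do not depend on $\alpha$ and stay bounded as $\nu\to0$.

{\rm(a)} If $w\in L^2(V)$ solves $w_t+\nu Aw=F_1+F_2+\nu Ay$ with initial value $w_0\in H$, then
\[
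\tn{w}\le C\big(\|w_0\|+\|w\|_{L^2(V)}+\|F_1\|_\F+\|F_2\|_{L^1(L^{3/2})}+\|y\|_{L^2(V)}\big).
\]

{\rm(b)} If $s_1,q_1\ge1$ and $3/q_1'+2(1+m)/s_1'\le1$, then
\[
\|B_\alpha(v,w)\|_{L^{s_1}(L^{q_1})}\le C\,\tn{v}\,\|w\|_{L^2(V)} .
\]
The pair $(s_1,q_1)=(s,q)$ satisfies this condition, strictly if (\ref{exp}) is strict.
\end{lemma}
\begin{proof}
(a) By (\ref{stokes}) we may take $y=0$. For $s=1$ we use the Duhamel formula and the fact that $e^{-\nu tA}$ is a contraction on $V^{-2}$.

Let $s>1$. Let $w_N$ be the projection of $w$ on $\xi_1,\dots,\xi_N$, and let $\Sigma=\sup_t\|w_N\|_{-m}$. Since $m\ge1/2$,
\[
\frac{d}{dt}\|w_N\|_{-m}^2\le C\|F_1\|_{L^q}\|w_N\|_{k-2m}+C\|F_2\|_{L^{3/2}}\Sigma .
\]
By (\ref{m}), $\|w_N\|_{k-2m}\le\|w\|_1^\sigma\,\Sigma^{1-\sigma}$. As $\sigma s'=2$, integration gives
\[
\Sigma^2\le C\|w_0\|^2+C\|F_1\|_\F\|w\|_{L^2(V)}^\sigma\Sigma^{1-\sigma}+C\|F_2\|_{L^1(L^{3/2})}\Sigma .
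\]
We apply Young's inequality and let $N\to\infty$.

(b) Put $\sigma_1=2/s_1'$. The hypothesis gives $\|v\|_{3/q_1'}\le C\|v\|_1^{1-\sigma_1}\|v\|_{-m}^{\sigma_1}$. We insert this in (\ref{B1}) and use H\"older's inequality in time, with $(1-\sigma_1)/2+1/2=1/s_1$. The last assertion is (\ref{m}) if $s>1$ and is trivial if $s=1$.
\end{proof}

In particular, under (\ref{exp}) every weak solution has $\tn{v}<\infty$ and $B_\alpha(v,v)\in\F$.

\begin{lemma}\label{convex}
Let $1<s,q\le2$ and $\Phi(y)=\|y\|_{L^q}^s/s$. For $y_0,y_1\in L^q$ put
\[
D(y_0,y_1)=\|y_1-y_0\|_{L^q}^2\big(\|y_0\|_{L^q}+\|y_1\|_{L^q}\big)^{s-2},\qquad D(0,0)=0 .
\]
There is $c>0$ such that, for $0\le\theta\le1$,
\begin{eqnarray*}
\Phi((1-\theta)y_0+\theta y_1)&\le&(1-\theta)\Phi(y_0)+\theta\Phi(y_1)-c\,\theta(1-\theta)D(y_0,y_1),\\
(\Phi'(y_1)-\Phi'(y_0),y_1-y_0)&\ge&c\,D(y_0,y_1).
\end{eqnarray*}
Moreover, for $f_0,f_1\in\F$ and bounded $\zeta=\zeta(t)$,
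\[
\|\zeta(f_1-f_0)\|_\F^2\le(\|f_0\|_\F+\|f_1\|_\F)^{2-s}\int_0^T\zeta^2D(f_0,f_1)\,dt .
\]
\end{lemma}
\begin{proof}
We use the inequality $\|x+y\|_{L^q}^2+\|x-y\|_{L^q}^2\ge2\|x\|_{L^q}^2+2(q-1)\|y\|_{L^q}^2$ of \cite{BCL}. It holds for vector fields because $\mathbb{R}^3$ embeds isometrically in a scalar $L^q$ space. Let $d=y_1-y_0\ne0$ and $\phi(\theta)=\|y_0+\theta d\|_{L^q}$. As measures, $\phi''\ge0$ and $(\phi^2)''\ge2(q-1)\|d\|_{L^q}^2$. Where $\phi>0$ we get
\[
(\phi^s)''=s\phi^{s-2}\big(\phi\phi''+(s-1)\phi'^2\big)\ge\tfrac12s(s-1)\phi^{s-2}(\phi^2)''\ge s(s-1)(q-1)D(y_0,y_1).
\]
Since $\phi^s$ is convex and has at most one zero, the lower bound holds on all of $(0,1)$. This proves the first two inequalities. The third is H\"older's inequality with exponent $2/s$.
\end{proof}

We recall two known results.
\begin{lemma}\label{simon} {\rm(\cite{simon1,simon2})}
{\rm(a)} A set of functions that is bounded in $L^2(V)$ and has uniformly bounded variation in $V^{-2}$ is relatively compact in $L^2(H)$.

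{\rm(b)} Let $X$ be a Banach space, $1<\varrho<\infty$, $0<b\le1/\varrho$ and $y\in L^\varrho(0,T_1;X)$. Suppose that $\|y(\cdot-h)-y\|_{L^\varrho(h,T_1;X)}\le Kh^b$ for $0<h<T_1$. Then $\|y\|_{L^r(0,T_1;X)}\le C_r(K+\|y\|_{L^\varrho(0,T_1;X)})$ whenever $1/r>1/\varrho-b$.
\end{lemma}

\begin{lemma}\label{serrin} {\rm(Serrin; see \cite[Ch.~V]{sohr})}
Let $\alpha=0$ and $v_0\in V$. Let $v\in L^4(V)$ be a weak solution with $g+f\in L^2(V')$. Then $v_t\in L^2(V')$, the energy equality holds, and $v$ is the only Leray-Hopf solution with these data. If $g+f\in L^2(Q)$, then $v$ is strong, that is,
\[
v\in\mathbb{W}:=L^2(D(A))\cap H^1(0,T;H).
\]
If $g+f\in C^\infty(\overline Q)$, then $v$ is smooth in $\overline\Omega\times(0,T]$.
\end{lemma}

\section{The control problem: Existence of optimal solutions}
We fix $v_0\in D(A)$, $v_T\in H$, $v_d\in L^2(V)$ and $g\in L^s(L^q)$, and weights $\kappa,\gamma_f>0$ and $\gamma_v,\gamma_T\ge0$. Put
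\[
\mathcal{A}=\kappa A+\gamma_vI,\qquad a(w,\varphi)=\langle\mathcal{A}w,\varphi\rangle,\qquad a(w)=a(w,w),\qquad G(f)=\frac{\gamma_f}{s}\|f\|_\F^s .
\]
A pair $(v,f)$ is \emph{admissible} if $f\in\F$ and $v$ is a weak solution of (\ref{sys}). The problem is
\begin{equation}\tag{$P_\alpha$}
\min_{(v,f)\ \rm admissible}J(v,f),\qquad J(v,f)=\frac12\int_0^Ta(v-v_d)\,dt+\frac{\gamma_T}{2}\|v(T)-v_T\|^2+G(f).
\end{equation}
The middle term is omitted if $\gamma_T=0$. It is $+\infty$ if $\gamma_T>0$ and $v(T)\notin H$. Global minimizers are called \emph{optimal pairs}, and $j_\alpha$ denotes the optimal value.

\begin{theorem}\label{exist}
{\rm(a)} For each of the spaces $\F$ and each $\alpha\in[0,1]$, problem $(P_\alpha)$ has an optimal pair. Every optimal pair satisfies
\begin{equation}\label{apriori}
\|v\|_{L^2(V)}+\|f\|_\F+J(v,f)\le C,
\end{equation}
where $C$ is independent of $\alpha$ and stays bounded as $\nu\to0$.

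{\rm(b)} Assume (\ref{exp}). Let $\alpha_n\to\alpha$ and let $(v_n,f_n)$ be optimal for $(P_{\alpha_n})$. Then a subsequence converges to an optimal pair of $(P_\alpha)$. The states converge strongly in $L^2(V)$. The controls converge strongly in $\F$ if $s>1$, and weakly-$*$ if $s=1$.
\end{theorem}
\begin{proof}
The constant state $v_0$, with the control $\nu Av_0+B_\alpha(v_0,v_0)-g$, is admissible. This bounds the infimum and gives (\ref{apriori}).

Let $(v_n,f_n)$ be admissible for $(P_{\alpha_n})$, with bounded cost and $\alpha_n\to\alpha$. The states have uniformly bounded variation in $V^{-2}$. By Lemma \ref{simon}(a), along a subsequence, $v_n\to v$ weakly in $L^2(V)$ and strongly in $L^2(H)$, and $f_n\to f$ weakly-$*$ in $\F$. Then $R_{\alpha_n}v_n\to R_\alpha v$ in $L^2(H)$. We can therefore pass to the limit in the equation tested with $\psi(t)\xi_j$, $\psi\in C^1[0,T]$. So $(v,f)$ is admissible for $(P_\alpha)$, and the choice $\psi=1$ shows that $v_n(T)\rightharpoonup v(T)$ in $V^{-2}$. Each term of $J$ is lower semicontinuous under these convergences. Applied to a minimizing sequence, this proves (a).

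For (b), let $(\hat v,\hat f)$ be optimal for $(P_\alpha)$. The pair
\[
\big(\hat v,\ \hat f+B_{\alpha_n}(\hat v,\hat v)-B_\alpha(\hat v,\hat v)\big)
\]
is admissible for $(P_{\alpha_n})$. Its control tends to $\hat f$ in $\F$ by dominated convergence, because $\|\hat v\|_{3/q'}\|\hat v\|_1\in L^s(0,T)$ by the proof of Lemma \ref{trace}(b). Hence $\limsup j_{\alpha_n}\le j_\alpha$. It follows that the weak limit $(v,f)$ is optimal and that each term of $J$ converges. Strong convergence follows from the uniform convexity of $L^2(V)$ and, for $s>1$, of $\F$.
\end{proof}

\section{Regularity of optimal states}
For a function or measure $y$ depending on time, write $y^h=y(\cdot-h)$ and $\delta y=y^h-y$. We assume that $v_d\in C([0,T];V)$ and $g\in C([0,T];L^q)$, and extend both to $t<0$ by their values at $0$. We also assume that, for some $\beta\in(0,1]$,
\begin{equation}\tag{$H_\beta$}
\|\delta v_d\|_{L^2(V)}+\|\delta g\|_{L^s(L^q)}\le Mh^\beta,\qquad0<h<T.
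\end{equation}
The continuity is regarded as part of $(H_\beta)$. Condition $(H_1)$ holds if $v_d\in H^1(0,T;V)$ and $g\in W^{1,s}(0,T;L^q)$.

\begin{theorem}\label{main}
Assume (\ref{exp}) and $(H_\beta)$. Let $T_1=T$ if $\gamma_T=0$, and let $0<T_1<T$ if $\gamma_T>0$. Then every optimal pair $(v,f)$ of $(P_\alpha)$, $0\le\alpha\le1$, satisfies
\begin{equation}\label{half}
\|v(\cdot-h)-v\|_{L^2(h,T_1;V)}\le Ch^{\beta/2},\qquad 0<h<T_1.
\end{equation}
If $s>1$, the same bound holds for $\|f(\cdot-h)-f\|_{L^s(h,T_1;L^q)}$. Consequently,
\begin{equation}\label{Lr}
\|v\|_{L^r(0,T_1;V)}\le C_r\qquad\mbox{for }1\le r<\frac2{1-\beta}.
\end{equation}
In particular, $v$ is in the Serrin class $L^4(0,T_1;V)$ if $\beta>1/2$, and (\ref{Lr}) holds for all finite $r$ if $\beta=1$. The constants do not depend on $\alpha$ or on the optimal pair. If (\ref{exp}) is strict, they do not depend on $\nu\in(0,1]$ either.
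\end{theorem}
\begin{proof}
Write $B=B_\alpha$. By (\ref{apriori}) it suffices to treat small $h$. By (\ref{apriori}) and Lemma \ref{trace},
\[
\tn{v}+\|B(v,v)\|_\F\le C.
\]

\emph{Step 1: The delayed flow.} For $t<0$ put $v(t)=v_0$ and $f(t)=\nu Av_0+B(v_0,v_0)-g(0)$. The state equation then holds on $(-\infty,T]$. Thus $w=\delta v$ solves, with zero initial value,
\begin{equation}\label{weq}
w_t+\nu Aw=\delta f+\delta g-\delta B,\qquad\delta B:=B(w,v^h)+B(v,w).
\end{equation}
Integrating the state equation over $(t-h,t]$, we also have
\begin{equation}\label{split}
w=\nu Ay_h+b_h,\qquad y_h(t)=\int_{t-h}^tv,\qquad b_h(t)=\int_{(t-h,t]}\big(B(v,v)-g-f\big).
\end{equation}
By Young's convolution inequality,
\begin{equation}\label{small}
\|y_h\|_{L^2(V)}+\|b_h\|_\F\le Ch.
\end{equation}
Hence $\|w\|_{L^1(V^{-2})}\le Ch$. Since $\sup_t\|w\|_{-2}\le C$, we obtain
\begin{equation}\label{low}
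\|w\|_{L^2(V^{-2})}^2\le Ch.
\end{equation}

Choose $\zeta\in C^1([0,T];[0,1])$ with $\zeta=1$ on $[0,T_1]$, and with $\zeta(T)=0$ if $\gamma_T>0$. Put
\[
X^2=\|\zeta w\|_{L^2(V)}^2+\|\zeta\,\delta f\|_\F^2,
\]
where the second term is omitted if $s=1$. We must show that $X^2\le Ch^\beta$.

The field $\zeta w$ solves the Stokes system with right-hand side
\[
(\zeta\delta f+\zeta\delta g+\zeta'b_h)-\zeta\delta B+\nu A(\zeta'y_h).
\]
By (\ref{B1}), $\|\zeta\delta B\|_{L^1(L^{3/2})}\le C\|\zeta w\|_{L^2(V)}$. So Lemma \ref{trace}(a) gives
\begin{equation}\label{tw}
\tn{\zeta w}\le C(X+h^\beta)\qquad\mbox{if }s>1.
\end{equation}

\emph{Step 2: A competitor.} Put
\[
\theta=\zeta^2/2,\qquad\bar v=(1-\theta)v+\theta v^h,\qquad\bar f=(1-\theta)f+\theta f^h .
\]
Since $B$ is bilinear,
\[
B(\bar v,\bar v)=(1-\theta)B(v,v)+\theta B(v^h,v^h)+e,\qquad e:=-\tfrac12(1-\theta)B(\zeta w,\zeta w).
\]
Therefore
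\[
\bar v_t+\nu A\bar v+B(\bar v,\bar v)=g+\bar f+e+\theta\,\delta g+\theta'w .
\]
By (\ref{split}), the last term contains $\nu A(\theta'y_h)$, which is not known to be $O(h)$ in $\F$. We remove it by correcting the state. Let $z$ solve $z_t+\nu Az=-\nu A(\theta'y_h)$ with $z(0)=0$. By (\ref{stokes}) and (\ref{small}), $z$ is $O(h)$ in $L^2(V)\cap C([0,T];H)$. The pair
\[
v^*=\bar v+z,\qquad f^*=\bar f+e+\rho,\qquad\rho:=\theta\,\delta g+\theta'b_h+B(\bar v,z)+B(z,v^*),
\]
is admissible. By Lemma \ref{trace}(b), (\ref{small}) and $(H_\beta)$,
\begin{equation}\label{rho}
\|\rho\|_\F\le Ch^\beta,\qquad\|e\|_\F\le C\,\tn{\zeta w}\,\|\zeta w\|_{L^2(V)}\le C\|w\|_{L^2(V)} .
\end{equation}

\emph{Step 3: Comparison of the costs.} Let $L$ be a nonnegative finite measure on $[-h,T]$ whose density on $[-h,0)$ is at most $C$. Then
\begin{equation}\label{shift}
\int_{[0,T]}\theta\,dL^h=\int_{[-h,T-h]}\theta(t+h)\,dL\le\int_{[0,T]}\theta\,dL+Ch+h\|\theta'\|_{L^\infty}L([0,T]).
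\end{equation}
Put $\ell=a(v-v_d)$. We have
\[
a(\bar v-v_d)=(1-\theta)\ell+\theta\,a(v^h-v_d)-\theta(1-\theta)a(w).
\]
Here $\theta(1-\theta)\ge\zeta^2/4$, and $a(v^h-v_d)-\ell^h$ is $O(h^\beta)$ in $L^1(0,T)$. Using (\ref{shift}) with $dL=\ell\,dt$, and the bound on $z$, we obtain
\[
\int_0^Ta(v^*-v_d)\,dt\le\int_0^T\ell\,dt-\frac\kappa4\|\zeta w\|_{L^2(V)}^2+Ch^\beta .
\]
If $\gamma_T>0$, then $v^*(T)=v(T)+z(T)$, so the final term of $J$ increases by at most $Ch$.

If $s>1$, Lemma \ref{convex} and (\ref{shift}) with $dL=\Phi(f)\,dt$ give
\[
G(\bar f)\le G(f)-c\|\zeta\delta f\|_\F^2+Ch .
\]
If $s=1$, the triangle inequality and (\ref{shift}) with $dL=|f|(\Omega\times dt)$ give $G(\bar f)\le G(f)+Ch$. Finally, $G$ is Lipschitz on bounded sets, so $G(f^*)\le G(\bar f+e)+Ch^\beta$. Since $J(v,f)\le J(v^*,f^*)$, we conclude that
\begin{equation}\label{key}
cX^2\le Ch^\beta+G(\bar f+e)-G(\bar f).
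\end{equation}

\emph{Step 4: The cost of the quadratic error.} If $s=1$, then $G(\bar f+e)-G(\bar f)\le\gamma_f\|e\|_{L^1(Q)}$. If $s>1$, we claim that for each $\varepsilon>0$ there are $C_\varepsilon$ and $h_\varepsilon>0$ such that
\begin{equation}\label{claim}
G(\bar f+e)-G(\bar f)\le C\varepsilon\,\tn{\zeta w}^2+C_\varepsilon\|e\|_{L^1(Q)},\qquad0<h<h_\varepsilon .
\end{equation}

Suppose first that (\ref{exp}) is strict. Define $(1/s_1',1/q_1')=\tau(1/s',1/q')$, with $\tau>1$ so close to $1$ that Lemma \ref{trace}(b) applies. By interpolation,
\[
\|e\|_\F\le\|e\|_{L^{s_1}(L^{q_1})}^{1/\tau}\|e\|_{L^1(Q)}^{1-1/\tau}\le\varepsilon\,\tn{\zeta w}^2+C_\varepsilon\|e\|_{L^1(Q)} .
\]
The Lipschitz bound for $G$ gives (\ref{claim}). In this case, as for $s=1$, all constants are independent of $\nu\in(0,1]$.

Suppose now that equality holds in (\ref{exp}). By Theorem \ref{exist}(b), the optimal pairs of all the problems $(P_\alpha)$, $0\le\alpha\le1$, form a compact subset of $L^2(V)\times\F$. Let $\mathcal{K}$ be its projection on $\F$. Translations are uniformly continuous on compact sets. Hence, by (\ref{rho}), $\|\bar f+e-f\|_\F\to0$ as $h\to0$, uniformly over all optimal pairs.

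Since $\F$ is uniformly smooth, $G':\F\to L^{s'}(L^{q'})$ is continuous. So $G'(\bar f+e)$ lies within distance $\varepsilon$ of the compact set $G'(\mathcal{K})$ when $h<h_\varepsilon$. That set has a finite $\varepsilon$-net consisting of bounded fields. By convexity,
\[
G(\bar f+e)-G(\bar f)\le\langle G'(\bar f+e),e\rangle\le2\varepsilon\|e\|_\F+C_\varepsilon\|e\|_{L^1(Q)} .
\]
Together with (\ref{rho}), this proves (\ref{claim}).

\emph{Step 5: Conclusion.} By (\ref{B1}), the inequality $\|w\|\le\|w\|_1^{2/3}\|w\|_{-2}^{1/3}$ and (\ref{low}),
\begin{equation}\label{L1}
\|B(\zeta w,\zeta w)\|_{L^1(Q)}\le CX^{5/3}\|\zeta w\|_{L^2(V^{-2})}^{1/3}\le CX^{5/3}h^{1/6}.
\end{equation}
From (\ref{key}), Step 4 and (\ref{tw}) we get
\[
cX^2\le Ch^\beta+C\varepsilon(X^2+h^{2\beta})+C_\varepsilon X^{5/3}h^{1/6}.
\]
We fix $\varepsilon$ small and apply Young's inequality to the last term. This gives $X^2\le Ch^\beta$, which proves both translation estimates. Lemma \ref{simon}(b) gives (\ref{Lr}).
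\end{proof}

\begin{remark}
Let $\gamma_T=0$ and $\beta>1/2$. Theorem \ref{main} shows that the choice of the solution class does not matter. Any subclass of the admissible pairs that contains those with $v\in L^4(V)$ has the same optimal value and the same optimal pairs.
\end{remark}

\section{First-order optimality conditions and higher regularity}
In this section $s>1$, conditions (\ref{exp}) and $(H_1)$ hold, and $T_1$ is as in Theorem \ref{main}. Put
\[
B_\alpha'(v)\varphi=B_\alpha(v,\varphi)+B_\alpha(\varphi,v),\qquad\langle B_\alpha'(v)^*\lambda,\varphi\rangle=(\lambda,B_\alpha'(v)\varphi).
\]
By (\ref{B1}),
\begin{equation}\label{Bstar}
\|B_\alpha'(v)^*\lambda\|_{-1}\le C\|v\|_1\|\lambda\|_{L^3}.
\end{equation}

\begin{theorem}\label{os}
Let $(v,f)$ be optimal for $(P_\alpha)$. There is $\lambda\in L^{s'}(L^{q'})\cap C([0,T_1];H)\cap L^2(0,T_1;V)$, with $\lambda_t\in L^2(0,T_1;V')$, such that
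\begin{equation}\label{adj}
\left\{
\begin{array}{rcl}
-\lambda_t+\nu A\lambda+B_\alpha'(v)^*\lambda&=&\mathcal{A}(v-v_d),\\
\lambda(T)&=&\gamma_T(v(T)-v_T),\\
f&=&-\gamma_f^{1-s'}\|\lambda\|_{L^{q'}}^{s'-q'}|\lambda|^{q'-2}\lambda .
\end{array}\right.
\end{equation}
The final condition is understood after pairing with each $\xi_j$. Moreover, $f\in L^2(0,T_1;L^q)$. If $\alpha=0$ and $q\ge6/5$, then $v$ is the only Leray-Hopf solution on $(0,T_1)$ with data $v_0$ and $g+f$.
\end{theorem}
\begin{proof}
Put $\lambda=-G'(f)\in L^{s'}(L^{q'})$. This is equivalent to $(\ref{adj})_3$. Let $\varphi\in L^2(V)$ solve $\varphi_t+\nu A\varphi=F\in\F$, with $\varphi(0)=0$ and $\varphi(T)\in H$. By Lemma \ref{trace}, the pair
\[
\big(v+\varepsilon\varphi,\ f+\varepsilon(F+B_\alpha'(v)\varphi)+\varepsilon^2B_\alpha(\varphi,\varphi)\big)
\]
is admissible for all real $\varepsilon$. Differentiating its cost at $\varepsilon=0$ gives
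\begin{equation}\label{EL}
\int_0^Ta(v-v_d,\varphi)\,dt+\gamma_T(v(T)-v_T,\varphi(T))=\int_0^T(\lambda,F+B_\alpha'(v)\varphi)\,dt .
\end{equation}
Taking $\varphi=0$ and $F$ a smooth gradient shows that $\lambda(t)\in H$ for almost every $t$. Taking $\varphi=\psi(t)\xi_j$ gives the first two lines of (\ref{adj}).

Put $S=\mathcal{A}(v-v_d)-B_\alpha'(v)^*\lambda$. Since $s',q'>3$ and $v\in L^6(0,T_1;V)$, estimate (\ref{Bstar}) gives $S\in L^2(0,T_1;V')$. The stated regularity of $\lambda$ follows from the theory of the backward Stokes system. If $\gamma_T>0$, we first multiply $\lambda$ by a cutoff that vanishes near $T$.

Theorem \ref{main} and Lemma \ref{simon}(b) give $f\in L^2(0,T_1;L^q)$, because $1/2>1/s-1/2$. If $q\ge6/5$, then $g+f\in L^2(0,T_1;V')$, and Lemma \ref{serrin} applies.
\end{proof}

\begin{theorem}\label{smooth}
Let $(v,f)$ be optimal for $(P_0)$.

{\rm(a)} If $q\ge4/3$, $\gamma_T=0$ and $g\in L^2(Q)$, then $f\in L^2(Q)$ and $v\in\mathbb{W}$.

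{\rm(b)} If $g,v_d\in C^\infty(\overline Q)$, then $v\in H^1_{\rm loc}(0,T;V)$ and $f\in W^{1,s}_{\rm loc}(0,T;L^q)$. In particular, the enstrophy is finite and continuous on $(0,T)$.

{\rm(c)} If $g,v_d\in C^\infty(\overline Q)$ and $s=q=6/5$, then $v,f,\lambda\in C^\infty(\overline\Omega\times(0,T))$.
\end{theorem}
\begin{proof}
Write $B=B_0$.

(a) Since $\lambda\in C([0,T];H)$, estimate (\ref{Bstar}) gives $\|S\|_{-1}\le C(1+\|v\|_1)(1+\|\lambda\|_1^{1/2})$. If $\lambda\in L^r(V)$, then $S\in L^{3r/2}(V')$ by (\ref{Lr}). Maximal regularity in Hilbert spaces \cite{desimon} then gives $\lambda\in L^{3r/2}(V)$. So $\lambda\in L^r(V)$ for all finite $r$.

Now $q'\le4$, and (\ref{exp}) gives $s'\ge12$. Hence $(\ref{adj})_3$ and $V\subset L^6$ yield $\|f\|\le C\|\lambda\|_1^{s'-1}$. Thus $f\in L^2(Q)$, and Lemma \ref{serrin} applies.

(b) Take $\zeta\in C_c^\infty(0,T)$ and $h$ small. Define $w$, $\delta B$ and $X$ as in the proof of Theorem \ref{main}. Estimate (\ref{tw}) holds for this $\zeta$, with $\beta=1$. We use (\ref{EL}) for
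\[
\varphi=\zeta^2w,\qquad F=\zeta^2(\delta f+\delta g-\delta B)+2\zeta\zeta'w,
\]
and also for $\varphi(\cdot+h)$. We translate the second identity back and subtract the first. Since $B'(v^h)w=\delta B+B(w,w)$ and $B'(v)w=\delta B-B(w,w)$, the terms with $\delta B$ cancel. We are left with
\begin{eqnarray*}
\int_0^T\zeta^2\big[a(w)-(\delta\lambda,\delta f)\big]dt&=&\int_0^T\zeta^2a(\delta v_d,w)\,dt+2\int_0^T\zeta'(\delta\lambda,\zeta w)\,dt\\
&&+\int_0^T\zeta^2(\delta\lambda,\delta g)\,dt+\int_0^T\big(\lambda+\lambda^h,B(\zeta w,\zeta w)\big)dt .
\end{eqnarray*}
By Lemma \ref{convex}, the left side is at least $cX^2$. The first two terms on the right are at most $ChX$, because $\lambda_t\in L^2_{\rm loc}(V')$. The third is $O(h^2)$, as we see by moving the difference from $\lambda$ to $\zeta^2\delta g$.

For the fourth term, write $\lambda$ as a bounded field plus a field of norm at most $\varepsilon$ in $L^{s'}(L^{q'})$. Theorems \ref{main} and \ref{os} give $v_t\in L^2_{\rm loc}(V^{-2})$, so $\|\zeta w\|_{L^2(V^{-2})}\le Ch$. By Lemma \ref{trace}(b), (\ref{tw}) and the first inequality in (\ref{L1}), the fourth term is at most
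\[
C\varepsilon(X^2+h^2)+C_\varepsilon X^{5/3}h^{1/3}.
\]
We conclude that $X+\tn{\zeta w}\le Ch$. This proves (b), and it also gives $v_t\in L^\infty_{\rm loc}(V^{-m})$.

(c) All bounds below are local in $(0,T)$. Here $m=1/2$ and $f=-\gamma_f^{-5}|\lambda|^4\lambda$. By (b), $v$ is continuous in $V$ and $\lambda$ is continuous in $L^6$. The difference $\mu=\delta\lambda$ solves
\[
-\mu_t+\nu A\mu+B'(v)^*\mu=\mathcal{A}(w-\delta v_d)-B'(w)^*\lambda^h .
\]
Both $\mu$ and the right side are $O(h)$ in $L^2(V')$. We test with $\zeta^2\mu$ and use
\[
|\langle B'(v)^*\mu,\mu\rangle|\le C\|\mu\|^{1/2}\|\mu\|_1^{3/2},\qquad|\zeta\zeta'|\,\|\mu\|^2\le|\zeta'|\,\|\mu\|_{-1}\|\zeta\mu\|_1 .
\]
Gronwall's lemma gives $\sup_t\|\zeta\mu\|\le Ch$. So $\lambda_t\in L^\infty(H)$, and (\ref{adj}) then gives $\lambda\in L^\infty(V)$. In particular,
\[
B'(v)^*\lambda=-P\big((v\cdot\nabla)\lambda+(\nabla\lambda)^{\top}v\big)\in L^\infty(V^{-1/2}).
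\]
Eliminating $Av$ between the state and adjoint equations, we find
\begin{equation}\label{ell}
\nu^2A\lambda+\kappa\gamma_f^{-5}|\lambda|^4\lambda=\kappa\big(g-v_t-B(v,v)\big)+\nu\big(\lambda_t+\gamma_vv-\mathcal{A}v_d-B'(v)^*\lambda\big).
\end{equation}
The right side belongs to $L^\infty(V^{-1/2})$.

We treat this critical equation in the manner of Brezis and Kato \cite{BK}. Put $b=\kappa\gamma_f^{-5}|\lambda|^4{\bf 1}_{\{|\lambda|>K\}}$. Since $\lambda$ is continuous in $L^6$, the norm $\|b(t)\|_{L^{3/2}}$ tends to $0$ as $K\to\infty$, locally uniformly in $t$. Multiplication by $b$ maps $L^6$ to $L^{6/5}$ and $L^{12}$ to $L^{4/3}$. It therefore has small norm from $V$ to $V^{-1}$ and from $V^{5/4}$ to $V^{-3/4}$. For large $K$, the operator $\nu^2A+b$ is uniformly invertible between both pairs of spaces. By (\ref{ell}), $(\nu^2A+b)\lambda\in L^\infty(V^{-3/4})$. Hence $\lambda\in L^\infty(L^{12})$ and $f\in L^\infty(L^2)$.

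The rest is the usual bootstrap, with cutoffs in time. Let $r<\infty$ be arbitrary. Maximal regularity gives $v\in L^r(V^{3/2})$, so $B(v,v)\in L^r(L^2)$, and then $v\in L^r(V^2)\cap W^{1,r}(H)$. The same two steps apply to $\lambda$. Thus $v$, $\lambda$ and $f$ are bounded. The $L^r$ theory of the Stokes system \cite{GS}, used first with exponent $6$, puts $v$ and then $\lambda$ in $W^{2,1}_r$ for all $r$.

Suppose that $\partial_t^jv,\partial_t^j\lambda\in W^{2,1}_r$ for $j\le n$ and all $r$. Since $f$ is a polynomial in $\lambda$, the time difference quotients of $\partial_t^nv$ solve linear Stokes systems with bounded lower-order coefficients and right sides bounded in $L^r$. Hence $\partial_t^{n+1}v\in W^{2,1}_r$. The adjoint equation then gives the same for $\lambda$. Finally, the regularity theory of the stationary Stokes system gives all space derivatives.
\end{proof}

\section{Convergence of the optimality systems as $\alpha\to0$}
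Theorem \ref{main} supplies the uniform Serrin bound that (\ref{L8}) was designed to impose.

\begin{theorem}\label{conv}
Assume (\ref{exp}), $(H_1)$ and $\gamma_T=0$. Then
\[
|j_\alpha-j_0|\le C\alpha^{3/q-2},\qquad0\le\alpha\le1 .
\]
Let $\alpha_n\to0$, and let $(v_n,f_n)$ be optimal for $(P_{\alpha_n})$. Then there are a subsequence and an optimal pair $(v,f)$ of $(P_0)$ such that $v_n$ and $u_n=R_{\alpha_n}v_n$ converge to $v$ in $L^r(V)$ for all $r<\infty$. If $s>1$, we also have
\[
f_n\to f\ \mbox{ in }L^s(L^q),\qquad\lambda_n\to\lambda\ \mbox{ in }C([0,T];H)\cap L^2(V)\cap L^{s'}(L^{q'}),
\]
where $\lambda_n$ and $\lambda$ are the adjoint states of Theorem \ref{os}.
\end{theorem}
\begin{proof}
The spectral theorem gives $\|(I-R_\alpha)y\|_{3/q'}\le\alpha^{3/q-2}\|y\|_1$. By (\ref{B1}),
\begin{equation}\label{cons}
\|B_\alpha(y,w)-B_0(y,w)\|_{L^q}\le C\alpha^{3/q-2}\|y\|_1\|w\|_1 .
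\end{equation}
An optimal state $v$ of either $(P_\alpha)$ or $(P_0)$ becomes admissible for the other problem if we add $\pm(B_\alpha(v,v)-B_0(v,v))$ to its control. By (\ref{cons}) and (\ref{Lr}) with $r=2s$, this changes the cost by at most $C\alpha^{3/q-2}$. The first assertion follows.

Theorem \ref{exist}(b), the bound (\ref{Lr}) and interpolation give the convergence of the states and controls. For $s>1$, continuity of $G'$ gives $\lambda_n\to\lambda$ in $L^{s'}(L^{q'})$. By (\ref{B1}) and (\ref{cons}), the norm $\|B_{\alpha_n}'(v_n)^*\lambda_n-B_0'(v)^*\lambda\|_{-1}$ is at most
\[
C\big(\|v_n-v\|_1\|\lambda_n\|_{L^{q'}}+\|v\|_1\|\lambda_n-\lambda\|_{L^{q'}}+\alpha_n^{3/q-2}\|v\|_1\|\lambda\|_{L^{q'}}\big).
\]
This tends to $0$ in $L^2(0,T)$. Thus $\lambda_n-\lambda$ solves a backward Stokes system with zero final value and a right side that tends to $0$ in $L^2(V')$. The energy estimate completes the proof.
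\end{proof}

\section{Singular optimal states for the quadratic control cost}
This is the only section that relies on the blow-up theorem of OpenAI \cite[Theorem 1.1]{OAI}; see also \cite[Corollary 1.3]{LR}. It states the following. For each $\nu>0$ there is $F\in C_c^\infty(\mathbb{R}^3\times(0,\infty))$ such that the Navier-Stokes equations with force $F$ and zero initial value have a smooth solution for $0\le t<1$. Its velocity and pressure are supported in a fixed compact set, and its velocity is unbounded as $t\uparrow1$.

After a parabolic rescaling and a translation, all supports lie in $\Omega$ and the blow-up time is some $T_*>0$. Let $U$ be a Leray-Hopf solution in $\Omega\times(0,\infty)$ with force $F$ and $U(0)=0$. By Lemma \ref{serrin}, $U$ agrees with the smooth solution before $T_*$, and
\begin{equation}\label{sing}
U\notin L^4(0,T_*;V).
\end{equation}

\begin{theorem}\label{counter}
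Let $\alpha=0$, $v_0=v_T=0$, $\kappa=2\nu$, $\gamma_v=\gamma_T=\gamma_f=1$ and $s=q=p$. There are $T>0$, $g\in L^\infty(L^2)$ and $v_d\in L^\infty(D(A))$ with the following properties.

{\rm(a)} For $1\le p\le6/5$, every optimal state belongs to $L^4(0,T_1;V)$ for all $T_1<T$.

{\rm(b)} For $p=2$, no optimal state belongs to $L^4(0,T;V)$. Moreover, some optimal state lies outside $L^4(0,T_1;V)$ for some $T_1<T$.
\end{theorem}
\begin{proof}
Put $g=F+U$ and $v_d=\mathcal{A}^{-1}Pg$. Then $g\in L^\infty(0,\infty;L^2)\cap L^2(0,\infty;L^2)$. Let $T>T_*$.

(a) We have $U_t\in L^{4/3}(V')$, and $U_t\in L^{5/4}(Q)$ by \cite{GS}. Hence $v_d\in W^{1,4/3}(0,T;V)$ and $g\in W^{1,p}(0,T;L^p)$. So $(H_{3/4})$ holds, and Theorem \ref{main} applies.

(b) Let $p=2$ and $I_T=J-\frac12\int_0^Ta(v_d)\,dt$. Expanding the squares gives
\[
I_T(v,f)=E_T+\frac12\int_0^T\|f+v\|^2dt,\qquad E_T:=\frac12\|v(T)\|^2+\int_0^T\big(\nu\|\nabla v\|^2-(g+f,v)\big)dt .
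\]
The pair $(U,-U)$ is admissible, and $I_T(U,-U)\le0$ by the energy inequality. So $i(T):=\min I_T\le0$.

Suppose that an optimal state $v$ lies in $L^4(0,T;V)$. Then $E_T=0$ by Lemma \ref{serrin}, which forces $f=-v$. So $v$ and $U$ both solve
\begin{equation}\label{damp}
y_t+\nu Ay+B_0(y,y)+y=g
\end{equation}
with zero initial value, and both lie in $L^4(0,t;V)$ for $t<T_*$. The energy estimate for their difference gives $v=U$ on $(0,T_*)$. This contradicts (\ref{sing}) and proves the first assertion for every $T>T_*$.

It remains to choose $T$. Put $T_0=T_*+1$. If $i(T_0)=0$, then $(U,-U)$ is optimal for $T=T_0$, and we are done. Suppose that $i(T_0)<0$. Continue an optimal pair beyond $T_0$ by a Leray-Hopf solution of (\ref{damp}), with $f=-v$. The energy inequality shows that $i(T)\le i(T_0)$ for all $T>T_0$.

Now let $(v,f)$ be any admissible pair of finite cost with $v\in L^4(0,T_1;V)$ for all $T_1<T$. The energy equality holds on $[0,T)$. It gives
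\[
\frac{d}{dt}\|v\|^2+\frac12\|v\|^2\le2\|g\|^2+\|f+v\|^2,\qquad E_T=\frac12\|v(T)\|^2-\frac12\lim_{t\uparrow T}\|v(t)\|^2 .
\]
Integrating the first relation and inserting the result in the second, we obtain
\[
I_T(v,f)\ge-\int_0^Te^{-(T-t)/2}\|g(t)\|^2dt .
\]
The right side tends to $0$ as $T\to\infty$. For large $T$ it exceeds $i(T_0)$, so no such pair is optimal. An optimal pair exists by Theorem \ref{exist}, and this completes the proof.
\end{proof}

\end{document}
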